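# A Robust Multicut Lemma for Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multicut Lemma of Meilă and Xu states that a clustering minimizes the multiway normalized cut (*MNCut*) if the $K$ leading eigenvectors of the random walk are exactly constant on its clusters. We prove the same conclusion when they are only approximately constant. The error allowed at each point is a fixed fraction of the *relative* eigengap $(\lambda_K-\lambda_{K+1})/(1-\lambda_{K+1})$. The fraction does not depend on the number of points, on $K$, or on the volumes, and the clusters need not be well separated. In this region the optimum is unique, it also minimizes the K-means distortion of the spectral mapping, and it can be found and certified in polynomial time. The tolerance is optimal up to an absolute constant. The region contains instances on which the standard semidefinite relaxation is not tight.

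## 1 Introduction

Minimizing *MNCut* is NP hard, but Meilă and Xu [12] identified a case in which eigenvectors solve the problem exactly. This is the *perfect* case, where the leading eigenvectors are piecewise constant. Data are rarely perfect. Continuity extends the conclusion to some neighborhood of a perfect matrix, but does not say how large that neighborhood is.

Later work falls into two groups. The first shows that a good clustering is *close* to the optimum, in the sense that the two differ on a small volume [9, 11, 13, 15, 8]. Such a bound proves exact optimality only when it drops below the volume of a single point. The second group proves *exact* optimality from conditions on the rows of the similarity matrix [7, 3]. There, the probability that any one point leaves its cluster must be smaller than the internal spectral gap of every cluster. This excludes many perfect matrices. It also excludes slowly mixing clusters with even one strong outgoing edge.

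Here we obtain exact optimality from the eigenvectors and eigenvalues alone. First, we extend the Multicut Lemma to an explicit, dimension free region. Second, we show that in this region spectral clustering returns the optimum, and that the cut and the distortion have the same minimizer. Third, we show that the size of the region is right up to a constant, and we find the exact constant in the limit of a large eigenvalue ratio.

## 2 Normalized cuts – notation and earlier results

The data are similarities $S_{ii'}=S_{i'i}\ge0$ on a set $V$ of $n$ points, with volumes $D_i=\sum_{i'}S_{ii'}>0$ and $D=\mathrm{diag}(D_i)$. We write $\mathrm{Vol}\,A=\sum_{i\in A}D_i$ and $Cut(A,B)=\sum_{i\in A,\,i'\in B}S_{ii'}$. The indicator vector of $A$ is $1_A$.

**The random walk** Let $P=D^{-1}S$ and $L=I-P$. Both are self-adjoint for $\langle f,g\rangle=\sum_iD_if_ig_i$. Orthogonality and the norm $\|\cdot\|$ on $R^V$ refer to this product. Set

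$$E(f,g)=\langle f,Lg\rangle=\sum_{i<i'}S_{ii'}(f_i-f_{i'})(g_i-g_{i'}),\qquad E(f)=E(f,f).\tag{1}$$

The eigenvalues of $P$ are $1=\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $v^1,\dots,v^n$. As in [10], $P_{AB}=Cut(A,B)/\mathrm{Vol}\,A$ is the probability of a step from $A$ to $B$.

Throughout, $2\le K<n$ and $\lambda_K>\lambda_{K+1}$. We put $\mu=1-\lambda_K$ and $\nu=1-\lambda_{K+1}$, and define the *relative eigengap*

$$\tau=\frac{\lambda_K-\lambda_{K+1}}{1-\lambda_{K+1}}=1-\frac\mu\nu\in(0,1].\tag{2}$$

**The MNCut criterion** Fix a clustering $\Delta=\{C_1,\dots,C_K\}$ with nonempty clusters. Let $V_k=\mathrm{Vol}\,C_k$, $\phi_k=Cut(C_k,V\setminus C_k)/V_k$ and $\phi=\max_k\phi_k$. Then

$$MNCut(\Delta)=\sum_k\phi_k=\sum_kE(1_{C_k})/V_k.\tag{3}$$

A vector is *piecewise constant* if it is constant on each $C_k$. For $i\in C_k$ we write $o_i=Cut(\{i\},V\setminus C_k)$.

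**The distance from a perfect matrix** The spectral mapping sends $i$ to $x_i=(v^1_i,\dots,v^K_i)$. The centroid of $C_k$ is $c_k=\sum_{i\in C_k}D_ix_i/V_k$. Let $\Pi$ be the orthogonal projection on the span of $v^1,\dots,v^K$. The *residual* of cluster $l$ is

$$r^l=1_{C_l}-\Pi1_{C_l},\qquad\text{where }(\Pi1_{C_l})_i=V_l\,x_i^Tc_l.$$

With $|\cdot|$ the Euclidean norm, define

$$\epsilon=\max_l\max_{S_{ii'}>0}|r^l_i-r^l_{i'}|,\qquad
\rho=\max_k\max_{i\in C_k}\sqrt{V_k}\,|x_i-c_k|,\qquad
\omega=\max_i\sum_l|r^l_i|,\tag{4}$$

and $\sigma=\min(\rho,\omega)$.

If $v^1,\dots,v^K$ are piecewise constant, they span all piecewise constant vectors, and $\epsilon=\rho=\omega=0$. In that case $|c_k|=1/\sqrt{V_k}$, so $\rho$ is the relative radius of the mapped clusters. In general $\sum_lr^l=0$, because $\Pi$ fixes the constants. Hence $|r^l_i|\le\omega/2$ and $\epsilon\le\omega$.

**Comparing two clusterings** Let $\Delta'=\{A_1,\dots,A_K\}$ be another clustering. Put

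$$U_j=\mathrm{Vol}\,A_j,\qquad T_{kj}=C_k\cap A_j,\qquad a_{kj}=\frac{\mathrm{Vol}\,T_{kj}}{V_k},\qquad b_{kj}=\frac{\mathrm{Vol}\,T_{kj}}{U_j}.$$

Since $\sum_ja_{kj}=\sum_kb_{kj}=1$, the $\chi^2$ distance between clusterings [1, 11] can be written as

$$d=d(\Delta,\Delta')=K-\sum_{k,j}a_{kj}b_{kj}=\sum_{k,j}a_{kj}(1-b_{kj})=\sum_{k,j}b_{kj}(1-a_{kj}).\tag{5}$$

It is positive unless $\Delta'=\Delta$.

**Conditions for exact optimality** The result we improve is the following.

**Theorem 1 (Multicut Lemma)** [12] *If $v^1,\dots,v^K$ are piecewise constant, their eigenvalues are nonzero, and $\lambda_K>\lambda_{K+1}$, then $\Delta$ minimizes MNCut over clusterings with $K$ clusters.*

The closest later result uses the semidefinite relaxation [16, 7]

$$\min_Z\ \mathrm{trace}\,Z(D-S)\quad\text{s.t.}\quad Z\succeq0,\quad Z_{ii'}\ge0,\quad ZD1_V=1_V,\quad \mathrm{trace}\,ZD=K.\tag{6}$$

A clustering is represented in (6) by $Z=\sum_k1_{C_k}1_{C_k}^T/V_k$.

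**Theorem 2 (Spectral proximity)** [7] *Let $q=\max_io_i/D_i$. Let $\mu^{iso}$ be the minimum over $k$ of the second smallest eigenvalue of the normalized Laplacian of $S$ restricted to $C_k$. If $q/(1-q)<\mu^{iso}/4$, then $\Delta$ gives the unique solution of (6). In particular, it is the unique minimizer of MNCut.*

For the ratio cut, Boedihardjo, Deng and Strohmer [3] prove optimality under the analogous condition with the sharp constant $1/2$.

### 2.1 Two preliminary lemmas

Both lemmas are proved in Appendix A.

**Lemma 3 (Escape probabilities)** *Every piecewise constant $g$ has $E(g)\le2\phi\|g\|^2$. Moreover $E(r^k)\le\epsilon\phi V_k$ for all $k$, and $(1-\epsilon)\phi\le\mu$.*

Let $g_j=\sum_la_{lj}1_{C_l}$ be the average of $1_{A_j}$ over the clusters of $\Delta$. For a quadratic form $Q$ on the piecewise constant vectors, let

$$\Gamma(Q)=\sum_k\frac{Q(1_{C_k})}{V_k}-\sum_j\frac{Q(g_j)}{U_j}.$$

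**Lemma 4 (Sums over the overlaps)** *Let $t_{kj}=\min(a_{kj},1-a_{kj})V_k$.*

1. *For $\eta_1,\eta_2\ge0$,*
$$\sum_{j,k,l}\frac{a_{lj}t_{kj}}{U_j}\Big(\eta_1+\eta_2\frac{V_l}{V_k}\Big)\le2(\eta_1+\eta_2)\,d.$$
2. *$\Gamma(\|\cdot\|^2)=d$. If $Q$ is positive semidefinite, then $0\le\Gamma(Q)\le2d\max_kQ(1_{C_k})/V_k$.*
3. *$\Gamma(E)\le(\mu+2\epsilon\phi)\,d$.*

This lemma turns bounds on individual clusters into bounds on the whole clustering without losing a factor of $K$.

## 3 Nearly piecewise constant eigenvectors give the exact optimum

Call a subset $T$ of a cluster $C_k$ a *piece*. With $a=\mathrm{Vol}\,T/V_k$, define

$$h_T=1_T-a1_{C_k},\qquad m(T)=\|h_T\|^2=a(1-a)V_k,$$

$$w(T)=Cut(T,C_k\setminus T),\qquad o(T)=\sum_{i\in C_k}o_i\,h_T(i)^2.$$

A competing clustering is obtained by regrouping pieces. We distinguish two reasons why moving a piece can fail to help.

The first is that the piece is firmly tied to its own cluster. We call $T$ *$\theta$-anchored* if

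$$w(T)-o(T)\ge\theta\,m(T).\tag{7}$$

Empty pieces and whole clusters are anchored for every $\theta$.

The second is that the piece has nearly the same transition probabilities as its cluster. We call $T$ *$(\eta_1,\eta_2)$-lumpable* if, for all $l$,

$$|E(1_{C_l},h_T)|\le\Big(\eta_1+\eta_2\frac{V_l}{V_k}\Big)\min(a,1-a)V_k.\tag{8}$$

The left side equals $\mathrm{Vol}\,T\cdot|P_{TC_l}-P_{C_kC_l}|$. So (8) is an averaged form of the lumpability condition of [10], which holds with $\eta_1=\eta_2=0$ in the perfect case.

The next lemma allows the two reasons to be mixed freely.

**Lemma 5 (Comparison)** *Suppose that every piece is $\theta$-anchored or $(\eta_1,\eta_2)$-lumpable. Let $h_j$ be the sum of $h_{T_{kj}}$ over those $k$ for which $T_{kj}$ is not $\theta$-anchored. Then*

$$MNCut(\Delta')-MNCut(\Delta)\ge(\theta-4\eta_1-4\eta_2)\,d-\Gamma(E)+\sum_j\frac{E(h_j)-\theta\|h_j\|^2}{U_j}.\tag{9}$$

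Nearly piecewise constant eigenvectors do not make each row of $P$ nearly lumpable on the scale of the eigengap. They do give lumpability on the pieces where it is needed.

**Lemma 6 (Dichotomy)** *Assume that*

$$18\epsilon+9\sigma<\tau.\tag{10}$$

*Then there are $\eta_1,\eta_2\ge0$ with $\eta_1+\eta_2=(4\epsilon+2\sigma)\nu$ such that every piece is $\nu$-anchored or $(\eta_1,\eta_2)$-lumpable.*

These two lemmas lead to the main result. The proofs for this section are in Appendix B.

**Theorem 7 (Robust Multicut Lemma)** *Let $S$ be any similarity matrix, and let $\Delta$ be a clustering with $K$ clusters that satisfies (10). Then every clustering $\Delta'$ with $K$ clusters satisfies*

$$MNCut(\Delta')-MNCut(\Delta)\ \ge\ (\tau-18\epsilon-9\sigma)\,(1-\lambda_{K+1})\,d(\Delta,\Delta').$$

*In particular, $\Delta$ is the unique minimizer of MNCut.*

Theorem 1 is the case $\epsilon=\sigma=0$. Condition (10) also has two convenient forms with a single parameter.

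**Corollary 8** *Condition (10) holds in each of the following cases.*

1. *$\omega<\tau/27$.*
2. *There are orthonormal $z_1,\dots,z_K\in R^K$ such that $|\sqrt{V_k}\,x_i-z_k|\le\xi$ for all $k$ and all $i\in C_k$, where $\xi<\tau/(90\sqrt\kappa)$ and $\kappa=\max_{k,l}V_l/V_k$.*

The second case is the familiar picture of clusters gathered around orthogonal directions [14]. For example, if the volumes are comparable and $\nu\ge2\mu$, a constant relative radius suffices. This holds for any $n$ and $K$, however small $\lambda_K-\lambda_{K+1}$ is.

When $\nu/\mu$ is large, much larger errors are allowed.

**Theorem 9** *If $(1-2\epsilon)\,\nu>(9+4\rho)\,\mu$, then $\Delta$ is the unique minimizer of MNCut.*

For bounded $\rho$ and $\mu/\nu\to0$, the requirement becomes $\epsilon<1/2$. Section 5 shows that $1/2$ cannot be increased.

We now compare these results with earlier ones. Lemma 5 also gives a criterion that does not mention eigenvectors. Let $\alpha$ be the maximum of $E(g)/\|g\|^2$ over piecewise constant $g$. Let $\beta$ be the minimum of $E(h)/\|h\|^2$ over $h$ orthogonal to all piecewise constant vectors.

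**Corollary 10** *Suppose that every piece is $\theta$-anchored or $(\eta_1,\eta_2)$-lumpable, and that $\alpha+4(\eta_1+\eta_2)<\theta\le\beta$. Then $\Delta$ is the unique minimizer of MNCut. This hypothesis holds under the assumptions of Theorem 1, and also under those of Theorem 2.*

Thus the optimality statements in Theorems 1 and 2 are the two extremes of one criterion. In the first every piece is lumpable, and in the second every piece is anchored. Theorem 7 needs the mixed case.

Decomposing a competitor along the sets $C_k\cap A_j$ is also the starting point of the proof in [3]. The case of Corollary 10 that uses only lumpability is close in spirit to the dual certificates for K-means in [5, 6]. The certificates in [5, 6, 7] all prove that a semidefinite relaxation is tight. Theorem 7 cannot be obtained from tightness of (6), because (6) can fail to be tight under (10), as Section 5 shows.

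Entrywise information on eigenvectors has been used for other purposes. In [3] it shows that rounding recovers a partition whose optimality is proved separately. Bilu and Linial [2] use it to recover a maximum cut, assuming that the instance is stable. Here it proves optimality by itself. Relative eigengaps are a standard tool in eigenvector perturbation theory [4].

## 4 The cut and the distortion have the same minimizer

Meilă and Xu argue that near a perfect matrix, spectral clustering optimizes separation and coherence together. Under (10) this holds exactly. We measure coherence by the weighted K-means distortion [1]

$$dist(\Delta)=\sum_k\sum_{i\in C_k}D_i\,|x_i-c_k|^2.$$

**Theorem 11** *Assume (10).*

1. *For every $\Delta'$ with $K$ clusters, $dist(\Delta')-dist(\Delta)\ge(1-2\epsilon-9\sigma)\,d(\Delta,\Delta')$. Hence $\Delta$ is the unique minimizer of $dist$.*
2. *If $\sigma=\rho$, two points $i,i'$ are in the same cluster if and only if the angle between $x_i$ and $x_{i'}$ is less than $45^\circ$.*
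3. *If $\sigma=\omega$, they are in the same cluster if and only if $x_i-x_{i'}$ lies in the convex hull of $\pm x_1,\dots,\pm x_n$.*

The proof is in Appendix C. The test in part 3 is a linear program. Given the leading eigenvectors and eigenvalues, one can run both tests and check (10) on each resulting clustering in polynomial time. If any clustering satisfies (10), this procedure finds it and certifies that it is optimal.

## 5 The tolerance is optimal up to a constant

**Theorem 12**

1. *For all $e,\tau_0\in(0,1)$ there is a sequence of pairs $(S,\Delta)$ with $n=6$ and $K=2$ along which*
$$\tau\to\tau_0,\qquad\epsilon\to e,\qquad\rho\to\sqrt2\,e,\qquad\omega\to2e.$$
*Along this sequence the value of (6) is strictly less than $MNCut(\Delta)$. If $e>\min(\tau_0,1/2)$, then $\Delta$ does not minimize MNCut.*
2. *For every odd $K\ge5$ there is a pair $(S,\Delta)$ with $\tau=1/2$ and $\epsilon=2/(K-1)$ for which $\Delta$ does not minimize MNCut.*

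The constructions are in Appendix D. They have four consequences.

- Taking $e$ just above $\tau_0$ shows that (10) is optimal up to an absolute factor at every relative eigengap in $(0,1)$. For instance, the largest valid tolerance for $\omega$ lies between $\tau/27$ and $2\tau$.
- Taking $e$ just above $1/2$ and $\tau_0$ near 1 shows that the coefficient 2 in Theorem 9 is sharp.
- Taking $e<\tau_0/31$ gives instances that satisfy (10) and on which (6) is not tight. On these instances $\epsilon$, $\rho$ and $\omega$ can be arbitrarily small.
- Part 2 shows that $\sigma$ cannot be dropped from (10) if the constants are to be independent of $K$.

## 6 Discussion

The conclusion of the Multicut Lemma holds whenever the leading eigenvectors are uniformly close to piecewise constant, and the scale for closeness is the relative eigengap. The condition involves only quantities that a spectral algorithm already computes, together with $\lambda_{K+1}$. A user can therefore check it after clustering, without assuming a model for the data.

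The constants 18 and 9 are probably not the best possible, and we have determined the exact threshold only in the limit $\mu/\nu\to0$. Also, the algorithm of Section 4 is proved correct only under (10). We do not claim a polynomial algorithm under the hypotheses of Theorem 9 or Corollary 10 alone.

## A Proofs of lemmas 3 and 4

**Proof of lemma 3** If $g$ has value $y_k$ on $C_k$, then

$$E(g)=\sum_{k<l}Cut(C_k,C_l)(y_k-y_l)^2\le2\sum_k\phi_kV_ky_k^2\le2\phi\|g\|^2.$$

The projection $\Pi$ commutes with $L$, so $E(r^k,\Pi1_{C_k})=0$. Hence

$$E(r^k)=E(r^k,1_{C_k})=\sum_{i\in C_k,\ i'\notin C_k}S_{ii'}(r^k_i-r^k_{i'})\le\epsilon\phi_kV_k.$$

Finally, $\phi_kV_k=E(\Pi1_{C_k})+E(r^k)\le\mu V_k+\epsilon\phi_kV_k$. Q.E.D.

**Proof of lemma 4** *Part 1.* For $l=k$, the bound $t_{kj}\le(1-a_{kj})V_k$ gives $a_{kj}t_{kj}/U_j\le b_{kj}(1-a_{kj})$. By (5), these terms contribute at most $(\eta_1+\eta_2)d$.

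For $l\ne k$, the bound $t_{kj}\le\mathrm{Vol}\,T_{kj}$ gives

$$\frac{a_{lj}t_{kj}}{U_j}\le a_{lj}b_{kj},\qquad\frac{a_{lj}t_{kj}}{U_j}\cdot\frac{V_l}{V_k}\le b_{lj}a_{kj}.$$

By (5), each right side sums to $d$ over $j$ and $k\ne l$. So these terms also contribute at most $(\eta_1+\eta_2)d$.

*Part 2.* We have $\|g_j\|^2/U_j=\sum_la_{lj}b_{lj}$, which gives $\Gamma(\|\cdot\|^2)=d$.

Put $p_k=1_{C_k}/V_k$. Then $g_j/U_j=\sum_kb_{kj}p_k$ and $V_k=\sum_jU_jb_{kj}$. Therefore

$$\Gamma(Q)=\sum_jU_j\Big[\sum_kb_{kj}Q(p_k)-Q\Big(\sum_kb_{kj}p_k\Big)\Big]=\sum_jU_j\sum_{k<l}b_{kj}b_{lj}\,Q(p_k-p_l).$$

For positive semidefinite $Q$ this is nonnegative. Since $Q(p_k-p_l)\le2Q(p_k)+2Q(p_l)$, it is at most

$$2\sum_{k,j}U_jb_{kj}(1-b_{kj})Q(p_k)=2\sum_{k,j}a_{kj}(1-b_{kj})\frac{Q(1_{C_k})}{V_k}.$$

Now apply (5).

*Part 3.* Write $E=\mu\|\cdot\|^2-Q_1+Q_2$, where $Q_1(g)=\mu\|g\|^2-E(\Pi g)$ and $Q_2(g)=E(g-\Pi g)$. Both forms are positive semidefinite, and $Q_2(1_{C_k})\le\epsilon\phi V_k$ by Lemma 3. The claim follows from part 2 and the linearity of $\Gamma$. Q.E.D.

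## B Proofs of the results in section 3

**Proof of lemma 5** Let $T\subseteq C_k$ be a piece and $a=\mathrm{Vol}\,T/V_k$. Let $u\in[0,1]^V$ be equal to $a$ on $C_k$. We claim that

$$E(u+h_T)\ge E(u)+w(T)-o(T).\tag{11}$$

On $C_k$ the vector $u+h_T$ equals $1_T$, so the pairs inside $C_k$ add $w(T)$ to the sum (1). The pairs outside $C_k$ are unchanged. For $i\in C_k$ and $i'\notin C_k$, the squared difference changes by

$$(1-a)(1+a-2u_{i'})\ge-(1-a)^2\quad\text{if }i\in T,\qquad a(2u_{i'}-a)\ge-a^2\quad\text{if }i\notin T.$$

In both cases the change is at least $-h_T(i)^2$. This proves (11).

The vector $g_j+h_j$ has values in $[0,1]$. It equals $a_{kj}$ on each $C_k$ whose piece $T_{kj}$ is anchored, and it equals $1_{A_j}$ elsewhere. Add the vectors $h_{T_{kj}}$ of the anchored pieces one at a time. The values stay in $[0,1]$, and the final vector is $1_{A_j}$. By (11) and (7),

$$E(1_{A_j})\ge E(g_j)+2E(g_j,h_j)+E(h_j)+\theta\Big(\sum_km(T_{kj})-\|h_j\|^2\Big).$$

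Divide by $U_j$ and sum over $j$. The left side becomes $MNCut(\Delta')$, and $\sum_jE(g_j)/U_j=MNCut(\Delta)-\Gamma(E)$. All pieces occurring in $h_j$ are lumpable, so Lemma 4(1) gives $\sum_j|E(g_j,h_j)|/U_j\le2(\eta_1+\eta_2)d$. Finally,

$$\sum_{k,j}\frac{m(T_{kj})}{U_j}=\sum_{k,j}b_{kj}(1-a_{kj})=d.\tag{12}$$

Together these give (9). Q.E.D.

**Estimates for one piece** The following estimates hold for any $S$ and $\Delta$. Fix $T\subseteq C_k$, and write $h,m,w,o$ for $h_T,m(T),w(T),o(T)$. Then $E(h)=w+o$ and $\sum_iD_i|h_i|=2m$. On $C_k$ we have the identities

$$|h_i|=h_i^2+a(1-a),\qquad h_i^2=a(1-a)+(1-2a)h_i.$$

Multiply them by $o_i$ and sum over $C_k$. Using $\sum_{i\in C_k}o_i=\phi_kV_k$ and $\sum_{i\in C_k}o_ih_i=E(1_{C_k},h)$, we get

$$B:=\sum_{i<i'}S_{ii'}|h_i-h_{i'}|=E(h)+\phi_km,\qquad o=\phi_km+(1-2a)E(1_{C_k},h).\tag{13}$$

Split $1_{C_l}=r^l+\Pi1_{C_l}$. By (1) and the definition of $\epsilon$,

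$$|E(1_{C_l},h)|\le\epsilon B+|\langle L\Pi1_{C_l},h\rangle|.\tag{14}$$

Since $w-o=B-\phi_km-2o$, equations (13) and (14) give

$$w-o\ge(1-2\epsilon)B-3\phi_km-2|\langle L\Pi1_{C_k},h\rangle|.\tag{15}$$

Also $\sum_iD_ih_i=0$, so

$$\|\Pi h\|=\Big|\sum_{i\in C_k}D_ih_i(x_i-c_k)\Big|\le\frac{2\rho m}{\sqrt{V_k}}.\tag{16}$$

The vector $L\Pi1_{C_l}$ lies in the range of $\Pi$ and has norm at most $\mu\sqrt{V_l}$. Hence

$$|\langle L\Pi1_{C_l},h\rangle|\le2\rho\mu m\sqrt{V_l/V_k}\le\rho\mu\,(1+V_l/V_k)\,m.\tag{17}$$

The next lemma treats the two possible values of $\sigma$ together. Put $\gamma_{kl}=1+V_l/V_k$ if $\rho\le\omega$, and $\gamma_{kl}=2$ otherwise. In both cases $\gamma_{kl}=s_1+s_2V_l/V_k$ with $s_1,s_2\ge0$ and $s_1+s_2=2$.

**Lemma 13** *Assume (10). For every piece $T\subseteq C_k$ and every $l$,*

$$|\langle\Pi1_{C_l},h_T\rangle|\le\sigma\gamma_{kl}\,m(T),\qquad|\langle L\Pi1_{C_l},h_T\rangle|\le\nu\sigma\gamma_{kl}\,m(T).\tag{18}$$

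*If each $h_j$ is the sum of $h_{T_{kj}}$ over some set of indices $k$, then*

$$\sum_j\|\Pi h_j\|^2/U_j\le\sigma d.\tag{19}$$

**Proof** By (10), $\sigma<1/9$.

*Case $\rho\le\omega$.* The bounds (18) follow from (16) and (17). For (19), use (16) with $m(T_{kj})\le t_{kj}$ and $m(T_{lj})\le a_{lj}V_l$:

$$\|\Pi h_j\|^2\le4\rho^2\sum_{k,l}\frac{m(T_{kj})\,m(T_{lj})}{\sqrt{V_kV_l}}\le2\rho^2\sum_{k,l}a_{lj}t_{kj}\Big(1+\frac{V_l}{V_k}\Big).$$

By Lemma 4(1), the sum in (19) is at most $8\rho^2d\le\rho d$.

*Case $\omega<\rho$.* A piecewise constant $g$ satisfies $\|g-\Pi g\|_\infty\le\omega\|g\|_\infty$ and $\langle g,h_T\rangle=0$. Therefore

$$|\langle\Pi g,h_T\rangle|\le2\omega\|g\|_\infty\,m(T).\tag{20}$$

Taking $g=1_{C_l}$ gives the first bound in (18).

Let $X$ be the orthogonal projection on the piecewise constant vectors. It averages over clusters, so it does not increase $\|\cdot\|_\infty$. On the range of $X$, the operator $X(I-\Pi)$ is self-adjoint and has $\ell_\infty$ operator norm at most $\omega$. Its eigenvalues are therefore at most $\omega$, which gives

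$$\|\Pi g\|^2\ge(1-\omega)\|g\|^2\quad\text{for piecewise constant }g.\tag{21}$$

The ranges of $X$ and $\Pi$ both have dimension $K$. So $\Pi$ maps the first bijectively onto the second, with all singular values at least $\sqrt{1-\omega}$. The adjoint map is the restriction of $X$, and it has the same singular values. Hence $\|f-Xf\|^2\le\omega\|f\|^2$ for $f$ in the range of $\Pi$. As $Xh_j=0$,

$$\|\Pi h_j\|^2=\langle(I-X)\Pi h_j,h_j\rangle\le\sqrt\omega\,\|\Pi h_j\|\,\|h_j\|.$$

Thus $\|\Pi h_j\|^2\le\omega\|h_j\|^2$, and (19) follows from (12).

By the bijection, $L\Pi1_{C_l}=\Pi g$ for some piecewise constant $g$. Across any pair with $S_{ii'}>0$, the vector $\Pi1_{C_l}$ changes by at most $1+\epsilon$. So

$$(1-\omega)\|g\|_\infty\le\|X\Pi g\|_\infty=\max_{k'}\frac{|E(1_{C_{k'}},\Pi1_{C_l})|}{V_{k'}}\le(1+\epsilon)\phi.$$

Using Lemma 3, $\epsilon\le\omega$ and $\mu<(1-9\omega)\nu$, we get

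$$\|g\|_\infty\le\frac{(1+\omega)(1-9\omega)}{(1-\omega)^2}\,\nu\le\nu.$$

Now (20) gives the second bound in (18). Q.E.D.

**Proof of lemma 6** By Lemma 3 and $\epsilon<\tau$,

$$\phi\le\frac{1-\tau}{1-\epsilon}\,\nu\le(1-\tau+\epsilon)\nu\le\nu.\tag{22}$$

Suppose that $T\subseteq C_k$ is not $\nu$-anchored, so that $w-o<\nu m$. By (15), (18) and $\gamma_{kk}=2$,

$$(1-2\epsilon)B<(\nu+3\phi+4\sigma\nu)\,m\le(4-3\tau+3\epsilon+4\sigma)\,\nu m\le4(1-2\epsilon)\,\nu m.$$

The last step uses $3\tau\ge11\epsilon+4\sigma$, which follows from (10). Hence $B<4\nu m$. By (14) and (18),

$$|E(1_{C_l},h_T)|\le(4\epsilon+\sigma\gamma_{kl})\,\nu m.$$

Since $m\le\min(a,1-a)V_k$, the piece is lumpable with $\eta_1=(4\epsilon+s_1\sigma)\nu$ and $\eta_2=s_2\sigma\nu$. Q.E.D.

**Proof of theorem 7** By Lemma 6, we may apply Lemma 5 with $\theta=\nu$ and $4(\eta_1+\eta_2)=(16\epsilon+8\sigma)\nu$. Lemma 4(3) and (22) give $\Gamma(E)\le(\mu+2\epsilon\nu)d$.

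Every vector $h$ satisfies $E(h)\ge\nu(\|h\|^2-\|\Pi h\|^2)$. So by (19), the last sum in (9) is at least $-\nu\sigma d$. Altogether,

$$MNCut(\Delta')-MNCut(\Delta)\ge\big[\nu-(16\epsilon+8\sigma)\nu-\mu-2\epsilon\nu-\sigma\nu\big]d=(\tau-18\epsilon-9\sigma)\,\nu d.$$

Q.E.D.

**Proof of corollary 8** Part 1 follows from $\epsilon\le\omega$ and $\sigma\le\omega$.

For part 2, put $y_i=\sqrt{V_k}\,x_i$ for $i\in C_k$, and $\bar y_k=\sqrt{V_k}\,c_k$. Averaging gives $|\bar y_k-z_k|\le\xi$, so $\rho\le2\xi$. Also $|\bar y_l|=\|\Pi1_{C_l}\|/\sqrt{V_l}\le1$. Hence, for $i\in C_k$,

$$|y_i^T\bar y_l-\delta_{kl}|\le|(y_i-z_k)^T\bar y_l|+|z_k^T(\bar y_l-z_l)|\le2\xi.$$

Since $r^l_i=\sqrt{V_l/V_k}\,(\delta_{kl}-y_i^T\bar y_l)$, we get $\epsilon\le4\xi\sqrt\kappa$. Thus $18\epsilon+9\sigma\le90\xi\sqrt\kappa<\tau$. Q.E.D.

**Proof of theorem 9** The hypothesis forces $\epsilon<1/2$, so $\phi\le2\mu$ by Lemma 3.

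Let $T\subseteq C_k$ be a piece with $m=m(T)>0$. The piecewise constant vectors and $h_T$ span a space of dimension $K+1$. This space contains a nonzero $u=g+sh_T$ with $g$ piecewise constant and $\Pi u=0$. By Lemma 3 and the Cauchy–Schwarz inequality,

$$\nu\|u\|^2\le E(u)\le\Big(\sqrt{2\phi}\,\|g\|+|s|\sqrt{E(h_T)}\Big)^2\le\Big(2\phi+\frac{E(h_T)}m\Big)\|u\|^2.$$

So $E(h_T)\ge(\nu-2\phi)m$. By (13), (15) and (17),

$$w-o\ge(1-2\epsilon)E(h_T)-(2+2\epsilon)\phi m-4\rho\mu m\ge\theta m,$$

where $\theta=(1-2\epsilon)\nu-4\phi+2\epsilon\phi-4\rho\mu$.

Every piece is therefore $\theta$-anchored, and Lemma 5 applies with $\eta_1=\eta_2=0$ and all $h_j=0$. With Lemma 4(3),

$$MNCut(\Delta')-MNCut(\Delta)\ge(\theta-\mu-2\epsilon\phi)\,d\ge\big[(1-2\epsilon)\nu-(9+4\rho)\mu\big]d.$$

Q.E.D.

**Proof of corollary 10** The last sum in (9) is nonnegative because $\theta\le\beta$. Lemma 4(2), applied to $\alpha\|\cdot\|^2-E$, gives $\Gamma(E)\le\alpha d$. This proves the first claim.

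Under the assumptions of Theorem 1, $L$ preserves the piecewise constant vectors, so every piece is $(0,0)$-lumpable. Also $\alpha=\mu<\nu=\beta$, and we take $\theta=\nu$.

Under the assumptions of Theorem 2, put $M=(1-q)\mu^{iso}>4q$. Let $h$ be supported on $C_k$ with $\langle h,1_{C_k}\rangle=0$. The pairs inside $C_k$ contribute to $E(h)$ at least

$$\mu^{iso}\min_{s\in R}\sum_{i\in C_k}(D_i-o_i)(h_i-s)^2\ge M\|h\|^2.$$

Summing over clusters gives $\beta\ge M$. Taking $h=h_T$ gives $w(T)\ge M\,m(T)$. Since $o(T)\le q\,m(T)$, every piece is $\theta$-anchored for $\theta=M-q$. Finally, $\alpha\le2\phi\le2q<\theta$. Q.E.D.

## C Proof of theorem 11

Lemma 3 and (22) give

$$\|r^k\|^2\le E(r^k)/\nu\le\epsilon V_k.\tag{23}$$

*Part 1.* Expanding the squares gives $dist(\Delta')=K-\sum_j\|\Pi1_{A_j}\|^2/U_j$. Write $1_{A_j}=g_j+h_j$, where now $h_j=\sum_kh_{T_{kj}}$ includes all pieces. With $Q(g)=\|g-\Pi g\|^2$,

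$$dist(\Delta')-dist(\Delta)=d-\Gamma(Q)-\sum_j\frac{2\langle\Pi g_j,h_j\rangle+\|\Pi h_j\|^2}{U_j}.$$

By (23) and Lemma 4(2), $\Gamma(Q)\le2\epsilon d$. By (18) and Lemma 4(1), the inner products contribute at most $8\sigma d$. By (19), the squared norms contribute at most $\sigma d$.

*Part 2.* The vectors $\bar y_k=\sqrt{V_k}\,c_k$ satisfy

$$\bar y_k^T\bar y_l=\delta_{kl}-\langle r^k,r^l\rangle/\sqrt{V_kV_l}.$$

By (23), the last term has absolute value at most $\epsilon<1/18$. So the cosine of the angle between two distinct centroids is below $1/17$, and the angle exceeds $86^\circ$.

For $i\in C_k$, the angle between $x_i$ and $c_k$ is at most $\arcsin(\rho/\sqrt{1-\epsilon})<7^\circ$, because $\rho<1/9$. Angles are therefore below $14^\circ$ within a cluster and above $72^\circ$ between clusters.

*Part 3.* Consider the linear map $F(x)=(V_l\,x^Tc_l)_{l=1}^K$. The derivation of (21) used only the definition of $\omega$. As $\omega<1/9$, the vectors $\Pi1_{C_l}$ are independent, so the $c_l$ are independent and $F$ is invertible.

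For $i\in C_k$, the point $F(x_i)$ is within $\ell_1$ distance $\omega$ of the $k$-th coordinate vector. Let $H$ be the convex hull of the points $\pm F(x_i)$, and let $B_1$ be the $\ell_1$ unit ball. Then $H\subseteq(1+\omega)B_1$ and $B_1\subseteq H+\omega B_1$. Comparing support functions in the second inclusion gives $(1-\omega)B_1\subseteq H$.

Within a cluster, $\|F(x_i-x_{i'})\|_1\le2\omega<1-\omega$, so the difference lies in $H$. Between clusters, $\|F(x_i-x_{i'})\|_1\ge2-2\omega>1+\omega$, so it does not. Q.E.D.

## D Proof of theorem 12

*Part 1.* We may prescribe the volumes and the off-diagonal similarities separately. To obtain a similarity matrix, multiply the off-diagonal entries by a small common factor and choose $S_{ii}\ge0$ to give the prescribed volumes. This multiplies $L$, all values of *MNCut* and the objective of (6) by that factor. It leaves $\tau,\epsilon,\rho,\omega$ unchanged, so we omit the factor below.

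Take a path on three points with volumes $1,\delta,1$ and edge weights $1/e$ and $1/(1-e)$, and let $\delta\to0$. The second smallest eigenvalue of $L$ is at most the *MNCut* of any two-way clustering, so it stays bounded. The trace of $L$ tends to infinity, and hence so does the third eigenvalue.

Let $y$ be the normalized second eigenvector. The eigenvalue equation at the middle point gives $y_2-(1-e)y_1-ey_3\to0$. Orthogonality to the constants gives $y_1+\delta y_2+y_3=0$. So, up to sign, $y\to(1,\,1-2e,\,-1)/\sqrt2$, and its eigenvalue $E(y)$ tends to 2.

Now take two copies of this path, and put $\nu_0=2/(1-\tau_0)$. Join the two copies of each point $i$ by an edge of weight $\nu_0D_i/2$. The eigenvalues of the new $L$ are those of the path, together with the same values increased by $\nu_0$. For small $\delta$ we thus have $\nu=\nu_0$. Moreover $\mu\to2$ and $\tau\to\tau_0$.

Let $C_2$ consist of the two copies of the third point, and let $C_1$ be the rest. Then $V_1,V_2\to2$. On each copy,

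$$v^1\to\tfrac12(1,1,1),\qquad v^2\to\tfrac12(1,\,1-2e,\,-1),\qquad r^1=-r^2\to(0,e,0).$$

This gives the stated limits for $\epsilon$, $\rho$ and $\omega$. Also $MNCut(\Delta)\to2/(1-e)$.

Separating the two copies has $MNCut=2/(1-\tau_0)$, which is smaller if $e>\tau_0$. Moving both middle points to $C_2$ has $MNCut\to2/e$, which is smaller if $e>1/2$.

It remains to bound the value of (6). Let $f^1=(1,1-e,0)$ on each copy, and $f^2=1_V-f^1$. Let $u$ take the values $1/\sqrt2$ and $-1/\sqrt2$ on the two copies of the first point, and 0 elsewhere. Put

$$Z=\sum_{l=1}^2\frac{f^l(f^l)^T}{\langle f^l,1_V\rangle}+s\,uu^T,\qquad s=2-\sum_{l=1}^2\frac{\|f^l\|^2}{\langle f^l,1_V\rangle}.$$

We have $s\ge0$ because $0\le f^l\le1$, and $s\to0$. Thus $Z\succeq0$, $ZD1_V=1_V$ and $\mathrm{trace}\,ZD=2$. Where $uu^T$ is negative, the first sum tends to $1/2$. So $Z$ is feasible for small $\delta$.

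Since $E(f^l)=2$, $\langle f^l,1_V\rangle\to2$ and $E(u)$ is bounded, the objective at $Z$ tends to $2<2/(1-e)$. Any sequence of sufficiently small values $\delta\to0$ has the required properties.

*Part 2.* Write $K=2N+1$ with $N\ge2$. Take the complete bipartite graph with $N$ points on each side and unit weights. Add two isolated points with $S_{ii}=1$. The eigenvalues of $L$ are 0 (three times), 1 ($2N-2$ times) and 2 (once). So $\mu=1$, $\nu=2$ and $\tau=1/2$.

Let $\Delta$ consist of the $2N$ singletons of the bipartite graph and one cluster holding both isolated points. The operator $I-\Pi$ projects on the vector $u$ that is $+1$ on one side, $-1$ on the other and 0 on the isolated points. The residuals are $\pm u/(2N)$ and 0, so $\epsilon=1/N=2/(K-1)$.

We have $MNCut(\Delta)=2N$. Separating the two isolated points and merging two adjacent singletons gives a clustering with $K$ clusters and $MNCut=2N-1-1/N$. Q.E.D.
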